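# Quantitative Kirszbraun Theorems for Orbit Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kirszbraun's theorem extends Lipschitz maps between Hilbert spaces without increasing their constant. We ask what remains of it when the target is an orbit space $V/G$. The answer determines how stably a bi-Lipschitz invariant model can be decoded. For every compact group, we prove that the theorem holds up to a constant that depends on which irreducible representations occur in $V$, but not on their multiplicities or on the dimension of the domain. No such constant exists for an infinite family of irreducible representations of a compact Lie group. We also find the optimal order of the constant in the main examples. It is $\sqrt d$ for point clouds modulo rigid motions of $\mathbb R^d$. In the worst case it is $|G|$ for finite groups and $n^{3/2}$ for permutation groups of degree $n$.

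**Keywords:** Group Invariant Learning, Bi-Lipschitz Invariants, Lipschitz Extension, Orbit Spaces.

## 1 Introduction

A classical theorem of Kirszbraun (1934) says that a Lipschitz map from a subset of one Hilbert space into another extends to the whole space with the same constant. In particular, if Euclidean data are encoded by a bi-Lipschitz map, then every vector in the feature space can be decoded as stably as the exact codes.

In group invariant learning, the data are orbits of a group $G$ acting on a Euclidean space $V$, and a bi-Lipschitz invariant model is an embedding $E:V/G\to\mathbb R^m$. Siegel et al. (2026) derive approximation rates for such models. Their proof appeals to Kirszbraun's theorem to extend $E^{-1}$ to $\mathbb R^m$ with an unchanged constant. However, $E^{-1}$ takes values in $V/G$, which is in general not a Hilbert space. Their rates are unaffected, since only a scalar function $f\circ E^{-1}$ has to be extended. The step nevertheless raises a natural question: *is there a Kirszbraun theorem for orbit spaces, and what does its constant depend on?*

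### 1.1 Main Results

Let $K(V/G)$ be the smallest factor by which Lipschitz constants must be allowed to grow when maps into $V/G$ are extended from subsets of Euclidean spaces of arbitrary dimension. Without compactness this factor can be infinite: the circle $\mathbb R/\mathbb Z$ is not a retract of the plane. We study three settings.

**First setting: general compact groups.** Our main theorem says that for every representation $U$ of a compact group,
$$\sup_n K(U^n/G)<\infty .$$
Thus the loss in decoding is independent of the number of points or channels, and of the embedding dimension. This is the full extent of the uniformity. If infinitely many irreducible representations are allowed, the constants grow at least linearly in the highest weight.

**Second setting: rigid motions.** For point clouds in $\mathbb R^d$ with sufficiently many points, the constant has order exactly $\sqrt d$. These quotients have embeddings of distortion $\sqrt2$, so an almost isometric encoder need not have a comparably stable decoder.

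**Third setting: finite groups.** We bound $K(V/G)$ by a quantity that measures how far a vector can be moved by products of elements that almost fix it. The resulting bounds are optimal both in the order of the group and in its degree as a permutation group.

| Group and space | $K(V/G)$ | Reference |
|---|---|---|
| Compact $G$ on $U^n$ | bounded independently of $n$ | Theorem 2 |
| $\mathrm O(d)$, $\mathrm{SO}(d)$, $\mathrm E(d)$ on $\mathbb R^{d\times n}$, $n\ge d+2$ | $\Theta(\sqrt d)$ | Theorem 7 |
| Finite $G$, any representation | $O(\lvert G\rvert)$, attained by cyclic groups | Theorem 10 |
| $G\le S_n$ on $\mathbb R^{d\times n}$ | $O(n^{3/2})$, attained by alternating groups | Theorem 10 |
| $\mathrm E(d)\times S_n$ on $\mathbb R^{d\times n}$ | $O(\sqrt d\,n^3)$ | Corollary 11 |

**Discussion and Future Work.** The constant in the first setting is not explicit, and we do not determine its exact growth in the highest weight. The bounds for finite groups are sharp in the worst case, but not for every group. For example, sorting shows that $K(\mathbb R^n/S_n)=1$. We do not claim that the last row of the table is sharp.

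### 1.2 Related Work

**Lipschitz inversion in phase retrieval.** The closest earlier result we know is due to Balan and Zou (2016). For the scalar groups $\{\pm1\}$ and $\mathrm U(1)$, they construct decoders with the dimension-free loss $4+3\sqrt2$, and they show that extension without loss can fail. Theorem 2 extends their positive result to all compact groups. The eigenvalue thresholding in Section 4 is a higher-rank version of theirs.

**Multiple-valued functions.** Extension theorems for multisets appear in Almgren (2000), Goblet (2009), De Lellis and Spadaro (2011), and Bouafia et al. (2015). Like the general theorems of Lang and Schlichenmaier (2005), their constants depend on the dimension of the domain or of the target. Kovalev (2026) treats symmetric products of absolute Lipschitz retracts, a class that excludes infinite-dimensional Hilbert space. Topological retraction properties of orbit spaces were studied by Antonyan (1990).

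**Bi-Lipschitz invariants.** Blum-Smith et al. (2025) use the slice theorem to embed compact-group quotients in fixed dimension, and Anderson (2026) studies how embeddings transfer to several copies of a representation. Our induction follows the pattern of the former, but also produces a decoder, uniformly in the multiplicities. The embeddings used in our lower bounds come from Balan and Dock (2022), Dym et al. (2025), and Blum-Smith et al. (2025).

**Markov chain methods.** Section 5 uses the duality approach of Ball (1992), together with the forward and backward martingale decomposition that Naor et al. (2006) brought to extension problems.

### 1.3 Paper Structure

Section 2 defines the Kirszbraun constant and relates it to decoders. Sections 3, 4 and 5 treat compact groups, rigid motions and finite groups, respectively.

## 2 Preliminaries

**Notation.** All norms are Hilbert norms, and matrices carry the Frobenius norm. Representations are real and orthogonal. They are finite-dimensional except for the tensor representations of Section 3. The group of rigid motions of $\mathbb R^d$ is $\mathrm E(d)$.

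**Quotient space.** The orbit of $x$ is $[x]$, and $d_G([x],[y])=\min_{g\in G}\|gx-y\|$. An invariant Lipschitz map on an invariant set descends to the quotient with the same constant. For $t\ge0$ we write $t[x]=[tx]$.

**Kirszbraun constant.** For a metric space $Y$, let $K(Y)$ be the infimum of all $K\ge 1$ with the following property: for every $m$ and every $A\subseteq\mathbb R^m$, each $1$-Lipschitz map $A\to Y$ has a $K$-Lipschitz extension to $\mathbb R^m$. For finite-dimensional orbit spaces we may assume that $A$ is closed, and a finite infimum is attained by the Arzelà–Ascoli theorem. Hilbert spaces have $K=1$.

If $E:Y\to Z$ and $D:Z\to Y$ satisfy $D\circ E=\mathrm{id}$, then extending $E\circ f$ and composing with $D$ gives
$$K(Y)\le \operatorname{Lip}(E)\operatorname{Lip}(D)\,K(Z).\tag{1}$$
In particular, orthogonal projection shows that
$$K(U/G)\le K(V/G)\quad\text{for every closed invariant subspace }U\subseteq V.\tag{2}$$

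**Decoders.** Let $E:V/G\to\mathbb R^m$ be $L_1$-Lipschitz with an $L_2$-Lipschitz inverse. A *decoder* is a map $D:\mathbb R^m\to V/G$ with $D\circ E=\mathrm{id}$.

**Proposition 1.** *The smallest Lipschitz constant of a decoder lies between $K(V/G)/L_1$ and $K(V/G)\,L_2$.*

*Proof.* The lower bound is (1). For the upper bound, extend $E^{-1}$. ∎

## 3 Extension Constants for Compact Groups

**Theorem 2.** *Let $G$ be a compact Lie group, and let $\mathcal R$ be a set of inequivalent irreducible representations of $G$. Let $V$ range over all finite direct sums of members of $\mathcal R$, with arbitrary multiplicities. Then*
$$\sup_V K(V/G)<\infty\quad\Longleftrightarrow\quad \mathcal R\text{ is finite}.$$

We first record the consequence for bi-Lipschitz models, including a rate for targets whose *values* are orbits.

**Corollary 3.** *Let $G\le \mathrm O(U)$ be compact. There is $K_0=K_0(G,U)$ such that, for all $n$ and $m$, every bi-Lipschitz $E:U^n/G\to\mathbb R^m$ has a $K_0L_2$-Lipschitz decoder $D$. For fixed $E$ and $0<\alpha\le1$, every $\alpha$-Hölder map $f:[0,1]^k\to U^n/G$ is uniformly within $\epsilon$ of a continuous model $D\circ\psi$, where $\psi$ is a ReLU network with $O(\epsilon^{-k/(2\alpha)})$ parameters.*

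*Proof.* The first claim follows from Theorem 2 and Proposition 1. By Yarotsky (2018), a real $\alpha$-Hölder function on $[0,1]^k$ can be approximated to accuracy $\delta$ with $O(\delta^{-k/(2\alpha)})$ parameters. Apply this to the coordinates of $E\circ f$ to obtain $\|\psi-E\circ f\|\le\epsilon/(K_0L_2)$. ∎

To prove Theorem 2, we treat all multiplicities at once by replacing $U^n$ with $\mathcal H\otimes U$, where $\mathcal H$ is an infinite-dimensional Hilbert space. The unit sphere is then no longer compact, but it is compact modulo $\mathrm O(\mathcal H)$. Finitely many local decoders will therefore suffice, provided that they are $\mathrm O(\mathcal H)$-equivariant.

### 3.1 Preliminaries: slices in tensor representations

Let $\mathcal H$ be an infinite-dimensional separable Hilbert space, let $\Lambda$ be a compact Lie group, and put $\Gamma=\mathrm O(\mathcal H)\times\Lambda$. A *tensor representation* of $\Gamma$ is a finite sum of Hilbert tensor products
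$$W=\bigoplus_{i=0}^k\mathcal H^{\otimes i}\otimes U_i,$$
where the $U_i$ are finite-dimensional representations of $\Lambda$. With the operator norm, $\Gamma$ is a Banach–Lie group acting smoothly on $W$.

A vector $w$ is *finitely supported* if it lies in $\bigoplus_i R^{\otimes i}\otimes U_i$ for a finite-dimensional subspace $R\subset\mathcal H$. The smallest such $R$ is its *support*. The stabilizer of $w$ preserves the support, so
$$\Gamma_w=\mathrm O(R^\perp)\times\Lambda_w,\qquad \Lambda_w\le \mathrm O(R)\times\Lambda\ \text{ closed}.\tag{3}$$
Thus $\Gamma_w$ is a group of the same form as $\Gamma$. A *tube around $w$* is a set $\{z:\operatorname{dist}(z,\Gamma w)<\rho\}$ with $\rho>0$.

**Lemma 4.** *Let $w\in W$ be finitely supported, and let $N=(\operatorname{Lie}(\Gamma)w)^\perp$.*

1. *For every $\delta>0$, the set $\{\gamma(w+\nu):\gamma\in\Gamma,\ \nu\in N,\ \|\nu\|<\delta\}$ contains a tube around $w$.*
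2. *Let $Z$ be a tensor representation, or its quotient by a closed normal subgroup of $\Lambda$. Let $\phi:N\to Z$ be Lipschitz and $\Gamma_w$-equivariant. For small $\delta$, the map $\gamma(w+\nu)\mapsto\gamma\phi(\nu)$ is well defined on the set above. It is bounded and Lipschitz on some tube.*

*Proof.* Let $R$ be the support of $w$. Fix $R'\supseteq R$ of dimension $2\dim R$, and let $\Gamma'=\mathrm O(R')\times\Lambda$, a compact subgroup of $\Gamma$. Put
$$\mathfrak m=\mathfrak m_0\oplus\operatorname{Hom}(R,R^\perp),$$
where $\mathfrak m_0$ is a complement of $\operatorname{Lie}(\Lambda_w)$ in $\operatorname{Lie}(\mathrm O(R)\times\Lambda)$, and the second summand consists of the off-diagonal skew operators. This is a Hilbert space complementary to $\operatorname{Lie}(\Gamma_w)$.

Conjugation by $\mathrm O(R^\perp)$ preserves $\mathfrak m$ and moves any of its elements into the finite-dimensional space $\mathfrak m\cap\operatorname{Lie}(\Gamma')$. On that space, $\xi\mapsto\xi w$ is injective by (3). Hence this map is bounded below on $\mathfrak m$. By the inverse function theorem,
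$$\Psi(\xi,\nu)=e^\xi(w+\nu)$$
is a bi-Lipschitz map from a neighborhood of $0$ in $\mathfrak m\oplus N$ onto a neighborhood of $w$. This proves part 1.

Suppose that $\gamma(w+\nu)=w+\nu'$ with $\|\nu\|,\|\nu'\|<\delta$. Choose $u\in \mathrm O(R^\perp)$ with $u\gamma R\subseteq R'$. Then $u\gamma w$ lies on the compact embedded manifold $\Gamma'w$, within $2\delta$ of $w$. It therefore equals $e^{\xi'}w$ for a small $\xi'\in\mathfrak m$. With $\xi=u^{-1}\xi'u$, we get $\gamma=e^\xi\gamma_0$ for some $\gamma_0\in\Gamma_w$. Thus $\Psi(\xi,\gamma_0\nu)=\Psi(0,\nu')$, which forces $\xi=0$ when $\delta$ is small. So $\gamma\in\Gamma_w$, and the map in part 2 is well defined.

On a small ball $B(w,2\rho)$, this map is $z\mapsto e^\xi\phi(\nu)$ with $(\xi,\nu)=\Psi^{-1}(z)$, so it is bounded and Lipschitz there. By equivariance, the same bounds hold on every ball $B(\gamma w,2\rho)$. Two points of the $\rho$-tube at distance less than $\rho$ lie in one such ball. Boundedness handles all other pairs. ∎

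We also use three standard facts about a compact Lie group and a closed subgroup (Bröcker and tom Dieck, 1985, Section III.4):

- Every representation of the subgroup is contained in the restriction of a representation of the group.
- The subgroup is the stabilizer of a vector in some representation of the group.
- Every representation of the group is contained in a sum of tensor powers of any given faithful orthogonal representation.

### 3.2 Proof of Theorem 2: finitely many types

**Proposition 5.** *Let $G$ be a closed normal subgroup of $\Lambda$, and let $V=U_0\oplus(\mathcal H\otimes U_1)$. There are a tensor representation $W$ on which $G$ acts trivially, and $\Gamma$-equivariant Lipschitz maps*
$$E:V/G\to W,\qquad D:W\to V/G,\qquad D\circ E=\mathrm{id}.$$

For finite $\mathcal R$, take $\Lambda=G$ and $U_0=0$, and let $U_1$ be the sum of the members of $\mathcal R$. Then (1) and (2) give the uniform bound in Theorem 2. The additional group $\Lambda$ is needed for the induction.

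*Proof.* We use lexicographic induction on the dimension and the number of components of $G$, for all $\Lambda,\mathcal H,U_0,U_1$ simultaneously. A proper closed subgroup of $G$ precedes $G$ in this order.

The fixed subspace $V^G$ is a tensor representation on which $G$ acts trivially, and it splits off as a factor of $V/G$. Its complement has the same form as $V$. This settles the trivial group, and allows us to assume that $V^G=0$ and $V\neq0$.

**Step 1: local decoders.** Fix a unit vector $x\in V$, with support $R$. Its stabilizer $H$ in $G$ is a proper subgroup of $G$ and is normal in $\Lambda_x$. As a representation of $\Gamma_x=\mathrm O(R^\perp)\times\Lambda_x$,
$$V=\big(U_0\oplus(R\otimes U_1)\big)\oplus(R^\perp\otimes U_1)$$
again has the required form. Induction gives $\Gamma_x$-equivariant Lipschitz maps $E':V/H\to W'$ and $D':W'\to V/H$ with $D'\circ E'=\mathrm{id}$, where
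$$W'=\bigoplus_i(R^\perp)^{\otimes i}\otimes U_i'$$
and the $U_i'$ are representations of $\Lambda_x/H$. After translating by an invariant vector, $E'([0])=0$.

Now $\Lambda_x/H$ is a closed subgroup of $\mathrm O(R)\times\Lambda/G$. By the third fact above, every representation of the latter group is contained in one of the form $\bigoplus_jR^{\otimes j}\otimes M_j$, where the $M_j$ are representations of $\Lambda/G$. The first fact, applied to each $U_i'$, therefore embeds $W'$ equivariantly under $\Gamma_x$ in a tensor representation $W_2$ of $\Gamma$. The second fact gives a vector whose stabilizer in $\mathrm O(R)\times\Lambda/G$ is $\Lambda_x/H$. Adjoin to it the orthogonal projection onto $R$, viewed as an element of $R\otimes R$. We obtain a finitely supported vector $w$ in a tensor representation $W_1$ with
$$\Gamma_w=\Gamma_xG.$$
The group $G$ acts trivially on $W_x=W_1\oplus W_2$. Let $\pi:W_x\to W'$ be the orthogonal projection.

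Apply Lemma 4 at $x$ and at $w$, to obtain Lipschitz equivariant maps on tubes:
$$E_x\big(\gamma(x+\nu)\big)=\gamma\big(w+E'([\nu])\big),\qquad D_x\big(\gamma(w+\nu)\big)=\gamma\,[x+D'(\pi\nu)].$$
The second formula makes sense because adding $x$ defines a $1$-Lipschitz, $\Gamma_x$-equivariant map $V/H\to V/G$. The first map is $G$-invariant, so it descends to the quotient.

The normal space at $w$ contains $W_2$. Hence $D_x\circ E_x=\mathrm{id}$ on the image $O_x\subset V/G$ of a sufficiently thin tube. After thinning the tube once more, $D_x$ is defined at all points within a fixed positive distance of $E_x(O_x)$.

**Step 2: the unit sphere.** Let $S\subset V/G$ be the image of the unit sphere. Every support in $V$ has dimension at most $\dim U_1$. So every unit vector can be moved by $\Gamma$ into one fixed finite-dimensional sphere. By compactness, finitely many of the tubes, $O_1,\dots,O_k$, cover $S$ even after their radii are halved.

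Choose invariant Lipschitz functions $\varphi_i:S\to[0,1]$ that vanish outside $O_i$, such that the sets $S_i=\{\varphi_i=1\}$ cover $S$. Define the bounded, Lipschitz, equivariant map
$$e=(\varphi_i,\ \varphi_iE_{x_i})_{i=1}^k:\ S\longrightarrow W_0=\bigoplus_i(\mathbb R\oplus W_{x_i}).$$
Fix a small $\eta>0$. For $z=(t_j,z_j)_j$ within $2\eta$ of $e(S_i)$, let $Q_i(z)\in S$ be $D_{x_i}(z_i/t_i)$, rescaled to unit norm. The map $Q_i$ is Lipschitz, and $Q_i(e(y))=y$ whenever $e(y)$ is in its domain. Any two points of $e(S)$ at distance less than $\eta$ lie in one such domain, and $S$ is bounded. Thus $e$ is bi-Lipschitz.

Let $\psi_i$ be a Lipschitz function of the distance to $e(S_i)$ that equals $1$ up to distance $\eta$ and vanishes from distance $2\eta$ on. Put
$$T_i(z)=z+\psi_i(z)\big(e(Q_i(z))-z\big).$$
Each $T_i:W_0\to W_0$ is Lipschitz and equivariant, and fixes $e(S)$ pointwise.

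There is therefore $\eta'>0$ with the following property. If $y\in S_i$ and $\|z-e(y)\|\le\eta'$, then $T_{i-1}\cdots T_1z$ is within $\eta$ of $e(y)$. The map $T_i$ sends this point into $e(S)$, and the later maps fix it. Hence
$$D_0=e^{-1}\circ T_k\circ\dots\circ T_1$$
is an equivariant Lipschitz left inverse of $e$ on the $\eta'$-neighborhood of $e(S)$.

**Step 3: the cone.** Define
$$h(z)=\big(1-\operatorname{dist}(z,e(S))/\eta'\big)_+\,D_0(z),$$
with value $[0]$ outside that neighborhood. This is a Lipschitz map $W_0\to V/G$, supported in a ball $\|z\|\le b$. For $y\in S$ and $t\ge 0$, set $E(ty)=t\,(1,e(y))\in\mathbb R\oplus W_0$. Set
$$D(t,z)=t\,h(z/t)\ \text{ for }t>0,\qquad D(t,z)=[0]\ \text{ for }t\le0.$$
These maps are equivariant, and $D\circ E=\mathrm{id}$.

The map $E$ is Lipschitz because $|t-t'|\le d_G(ty,t'y')$ and $t\,d_G(y,y')\le2d_G(ty,t'y')$. For $D$, it suffices to consider pairs with $t>0$ and $\|z/t\|\le b$. If $t'\le0$, the two values are at distance at most $t\le|t-t'|$. If $t'>0$, their distance is at most
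$$|t-t'|+t'\operatorname{Lip}(h)\,\|z/t-z'/t'\|\le|t-t'|+\operatorname{Lip}(h)\big(b|t-t'|+\|z-z'\|\big).\qquad∎$$

### 3.3 Proof of Theorem 2: infinitely many types

Let $G^0$ be the identity component of $G$. Fix a maximal torus, a choice of positive roots, and an invariant inner product on the Lie algebra.

**Proposition 6.** *Let $U$ be a faithful representation of $G$. There is $c=c(G,U)>0$ with the following property. If $U'$ is a representation whose complexification contains an irreducible representation of $G^0$ of highest weight $\lambda\neq0$, then*
$$K\big((U^{\dim U}\oplus U'\oplus U')/G\big)\ge c\|\lambda\|.$$

*Proof.* We find a loop of length $O(1/\|\lambda\|)$ that cannot be contracted within a ball of fixed radius.

Identify $U'\oplus U'$ with the complexification of $U'$, and let $v$ be a unit highest weight vector. In the complexification of $G^0$, every element near the identity factors as $e^{\xi_-}e^{\xi_0}e^{\xi_+}$, according to the decomposition into negative root spaces, Cartan subalgebra and positive root spaces. For such an element, $\langle gv,v\rangle=\langle e^{\xi_0}v,v\rangle\ne0$. So this matrix coefficient has no zero on a compact symmetric neighborhood $\mathcal N$ of the identity, and $\mathcal N$ is independent of $\lambda$.

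A basis of $U$ is a point $x_0\in U^{\dim U}$ with trivial stabilizer. For $x$ near $Gx_0$, write the nearest point of this orbit as $\gamma(x)x_0$. The map $\gamma$ is continuous and equivariant. Choose $\rho>0$, independent of $\lambda$, such that $\gamma(x)\in\mathcal N$ whenever $\|x-x_0\|\le\rho$.

The complex-valued function
$$\Theta(x,y)=\langle\gamma(x)^{-1}y,v\rangle$$
is invariant, and is continuous on the ball $B$ of radius $\rho$ around $[x_0,tv]$. On $B$ we have $|\Theta|\ge t\min_{\mathcal N}|\langle gv,v\rangle|-\rho$, which is positive for large $t$.

Choose $\xi$ in the Lie algebra of the torus with $\|\xi\|=1/\|\lambda\|$ and $e^{\theta\xi}v=e^{i\theta}v$. On the unit circle, define
$$f(e^{i\theta})=[x_0,\ te^{-i\theta}v]=[e^{\theta\xi}x_0,\ tv].$$
The second expression shows that $\operatorname{Lip}(f)\le C/\|\lambda\|$ with $C=C(G,U)$. The first shows that $\Theta\circ f$ has winding number $-1$. Hence no continuous extension of $f$ to the disc stays in $B$. The disc has diameter $2$, so $2KC/\|\lambda\|\ge\rho$. ∎

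Now let $\mathcal R$ be infinite. Descending chains of closed subgroups terminate, so some finite sum $U$ of members of $\mathcal R$ has the same kernel as the whole family. Dividing by this kernel makes $U$ faithful. By Frobenius reciprocity, each irreducible representation of $G^0$ occurs in only finitely many members of $\mathcal R$. The highest weights are therefore unbounded, and Proposition 6 completes the proof of Theorem 2. ∎

## 4 Extension Constants for Rigid Motions

**Theorem 7.** *Let $n>d\ge2$. Then*
$$\sqrt{d/2}\ \le\ K\big(\mathbb R^{d\times n}/\mathrm O(d)\big)\ \le\ \sqrt2\,(1+\sqrt d),$$
$$\sqrt{(d-1)/8}\ \le\ K\big(\mathbb R^{d\times n}/\mathrm{SO}(d)\big)\ \le\ \sqrt2+8\sqrt d.$$

Centering identifies $\mathbb R^{d\times n}/\mathrm E(d)$ isometrically with $\mathbb R^{d\times(n-1)}/\mathrm O(d)$. So the first pair of bounds also holds for $\mathrm E(d)$ when $n\ge d+2$.

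Write $|X|=(X^TX)^{1/2}$, and let $\mathcal P$ be the set of positive semidefinite $n\times n$ matrices of rank at most $d$. The map $[X]\mapsto|X|$ is a bijection from $\mathbb R^{d\times n}/\mathrm O(d)$ onto $\mathcal P$. For all $n$ and $d$ it satisfies
$$d_{\mathrm O(d)}([X],[Y])\le\big\||X|-|Y|\big\|\le\sqrt2\,d_{\mathrm O(d)}([X],[Y])\tag{4}$$
(Araki and Yamagami, 1981; Balan and Dock, 2022). This encoder has a $1$-Lipschitz inverse. Yet by Theorem 7 and Proposition 1, all of its decoders have Lipschitz constant at least $\sqrt d/2$.

### 4.1 Preliminaries: boundaries of convex cones

Let $\mathcal C$ be a closed convex cone of finite dimension at least two that contains no line. Let $\partial\mathcal C$ be its relative boundary, and put
$$\delta(a)=\operatorname{dist}(a,\partial\mathcal C),\qquad \tau(\mathcal C)=\max\{\delta(a):a\in\mathcal C,\ \|a\|=1\}.$$

**Lemma 8.** $K(\partial\mathcal C)\ge\sqrt{\tau(\mathcal C)^{-2}-1}$.

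*Proof.* Let $T:\mathcal C\to\partial\mathcal C$ be a $K$-Lipschitz extension of the identity. Choose a linear functional $\ell$ that is positive on $\mathcal C\setminus\{0\}$. If $T$ had no zero on the compact convex set $\mathcal C\cap\{\ell=1\}$, then $T/\ell(T)$ would retract that set onto its relative boundary. This contradicts Brouwer's theorem.

So $T(a)=0$ for some $a\ne0$. Let $b\in\partial\mathcal C$ be nearest to $a$. Then $a-b\perp b$, and $\|b\|=\|T(b)-T(a)\|\le K\delta(a)$. Therefore
$$\|a\|^2\le(1+K^2)\,\delta(a)^2\le(1+K^2)\,\tau(\mathcal C)^2\|a\|^2.\qquad∎$$

**Lemma 9.** *Let $G$ be a closed subgroup of index two in a compact group $\hat G\le\mathrm O(V)$. Suppose that $\mathcal C\subset V$ meets each orbit $\hat Gx$ in exactly one point $a(x)$, and that $a$ is $\sqrt2$-Lipschitz. Suppose also that $\partial\mathcal C$ is exactly the set of points of $\mathcal C$ fixed by some element of $\hat G\setminus G$. Then*
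$$K(V/G)\ge\sqrt{\big(\tau(\mathcal C)^{-2}-1\big)/8}.$$

*Proof.* Since $\delta$ is concave on $\mathcal C$, the set $\hat{\mathcal C}=\{(a,t):a\in\mathcal C,\ |t|\le\delta(a)\}$ is a convex cone containing no line. It satisfies $\tau(\hat{\mathcal C})\le\tau(\mathcal C)$. Put $h(x)=\delta(a(x))$ for $x\in G\mathcal C$, and $h(x)=-\delta(a(x))$ otherwise. Then $\Phi=(a,h)$ is a bijection from $V/G$ onto $\partial\hat{\mathcal C}$.

The function $h$ is $\sqrt2$-Lipschitz on each of the closed sets $G\mathcal C$ and $(\hat G\setminus G)\mathcal C$. Any segment from one set to the other meets their intersection. So $h$ is $\sqrt2$-Lipschitz on $V$, and $\Phi$ is $2$-Lipschitz.

Consider two orbits with images $(a,h)$ and $(a',h')$. If $hh'\ge0$, their distance is at most $\|a-a'\|$. Otherwise, assume $|h|\le|h'|$ and pass through the boundary point nearest to $a$. The distance is then at most
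$$\|a-a'\|+2|h|\le\|a-a'\|+|h-h'|.$$
Thus $\Phi^{-1}$ is $\sqrt2$-Lipschitz. Apply (1) and Lemma 8. ∎

### 4.2 Proof of Theorem 7

**Lower bounds.** In the cone of positive semidefinite $k\times k$ matrices, $\delta$ is the smallest eigenvalue, so $\tau^{-2}=k$.

For $\mathrm O(d)$, inequality (2) reduces the claim to $n=d+1$. Then $\mathcal P$ is the boundary of this cone with $k=d+1$, and Lemma 8 and (4) give the bound. For $\mathrm{SO}(d)$, reduce to $n=d$, and apply Lemma 9 with $\hat G=\mathrm O(d)$ and $a(X)=|X|$.

**Upper bound for $\mathrm O(d)$.** Let $M,M'$ be symmetric matrices whose $(d+1)$-st largest eigenvalues are at most $s$ and $s'$, respectively. Then
$$\|(M-sI)_+-(M'-s'I)_+\|\le\|M-M'\|+\sqrt d\,|s-s'|.\tag{5}$$
Indeed, suppose $s\le s'$. Replacing $s$ by $s'$ changes at most $d$ eigenvalues of $(M-sI)_+$, each by at most $s'-s$. The positive part is a projection onto a convex set, so replacing $M$ by $M'$ then costs at most $\|M-M'\|$.

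By Weyl's inequality, we may take $s=\operatorname{dist}(M,\mathcal P)$. Hence
$$M\mapsto\big(M-\operatorname{dist}(M,\mathcal P)I\big)_+\tag{6}$$
is a $(1+\sqrt d)$-Lipschitz retraction onto $\mathcal P$. Now use (1) and (4).

**Upper bound for $\mathrm{SO}(d)$.** Let $f:A\to\mathbb R^{d\times n}/\mathrm{SO}(d)$ be $1$-Lipschitz, with $A$ closed, and put $r(p)=\operatorname{dist}(p,A)$. Extend $|f|$ to a $\sqrt2$-Lipschitz map $M$ into the symmetric matrices, and set
$$B(p)=\big(M(p)-8r(p)I\big)_+\in\mathcal P.$$
By (5), $B$ is $(\sqrt2+8\sqrt d)$-Lipschitz. If $B(p)$ has rank less than $d$, the matrices $Y$ with $|Y|=B(p)$ form a single $\mathrm{SO}(d)$-orbit, which we call $F(p)$. Otherwise they form two orbits, and we must choose one. On $A$ we put $F=f$.

Let $p\notin A$, write $r=r(p)$, and suppose that $B(p)$ has a $d$-dimensional range $P$. Take $a\in A$ with $\|a-p\|<2r$, and $X\in f(a)$. For every unit vector $v\in P$,
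$$\|Xv\|=\big\||X|v\big\|\ge\|M(p)v\|-2\sqrt2\,r>5r.$$
For two choices of $a$, there are representatives $X,X'$ within $4r$ of each other. Every matrix on the segment between them is invertible on $P$. Thus the condition $\det(XY^T)>0$ selects one of the two orbits, independently of $a$ and $X$. Call this orbit $F(p)$.

The map $F$ is continuous. This is automatic where the rank is less than $d$. At a full-rank point outside $A$, the same $a$ can be used at all nearby points, and the determinant condition is open. At a full-rank point of $A$, the matrices $X$ and $Y$ belonging to nearby points can both be chosen close to one full-rank matrix, so the condition holds for them.

Finally, the $\mathrm{SO}(d)$-distance from a fixed orbit to any sufficiently close orbit equals the $\mathrm O(d)$-distance. By (4), $F$ therefore has pointwise Lipschitz constant at most $\operatorname{Lip}(B)$ everywhere. Since its domain is convex, $\operatorname{Lip}(F)\le\operatorname{Lip}(B)$. ∎

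## 5 Extension Constants for Finite Groups

For a finite group $G\le\mathrm O(V)$, let $\kappa\ge1$ be the smallest number with the following property. For all $x\in V$ and $\delta>0$, every element $h$ of the subgroup generated by $\{g:\|gx-x\|\le\delta\}$ satisfies $\|hx-x\|\le\kappa\delta$.

**Theorem 10.** *There is an absolute constant $C$ such that $K(V/G)\le C\kappa$ for every finite $G\le \mathrm O(V)$. In particular:*

1. *$K(V/G)\le C|G|$. This order is attained by the cyclic rotation groups of $\mathbb R^2$.*
2. *$K(\mathbb R^{d\times n}/G)\le Cn^{3/2}$ for every $G\le S_n$ and every $d$. For every $d$, this order is attained by the alternating groups.*

**Corollary 11.** *For $n>d$, $K\big(\mathbb R^{d\times n}/(\mathrm E(d)\times S_n)\big)=O(\sqrt d\,n^3)$.*

*Proof.* By centering and (2), it suffices to treat $\mathrm O(d)\times S_n$. The maps in (4) and (6) are equivariant when $S_n$ acts on $n\times n$ matrices by conjugation, so they descend to the quotients. This action permutes $n^2$ coordinates. Apply (1), (2) and part 2 of Theorem 10. ∎

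To prove Theorem 10, we start from the discontinuous extension that copies the value at a nearest point of $A$. We join well-aligned representatives of nearby values by edges, and then smooth along the resulting graph.

### 5.1 Preliminaries: smoothing on a graph

**Lemma 12.** *Consider a possibly infinite graph whose vertices $x$ carry labels $p_x\in\mathbb R^m$, $r_x>0$ and $u_x\in V$, with $|r_x-r_y|\le\|p_x-p_y\|$ for all $x,y$. Assume that:*

(a) *Every edge $xy$ satisfies $0<\|p_x-p_y\|\le\frac14\min(r_x,r_y)$.*

(b) *If all vertices $z$ of a path from $x$ to $y$ satisfy $\|p_z-p_x\|\le r_x$, then $\|u_x-u_y\|\le\beta r_x$.*

*Then there are vectors $v_x\in V$ with $\|v_x-u_x\|\le C_0\beta r_x$ at every vertex and $\|v_x-v_y\|\le C_0\beta\|p_x-p_y\|$ on every edge. Here $C_0$ is an absolute constant.*

*Proof.* **Step 1: duality.** By Tychonoff's theorem, we may assume that the graph is finite. The constraints are convex. By the separating hyperplane theorem, it suffices to find, for any positive weights $a_x$ on vertices and $w_{xy}$ on edges, a function $v$ with
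$$\sum_xa_x\|v_x-u_x\|^2+\sum_{xy}w_{xy}\|v_x-v_y\|^2\le C_0^2\beta^2\,\Sigma,\tag{7}$$
where $\Sigma=\sum_xa_xr_x^2+\sum_{xy}w_{xy}\|p_x-p_y\|^2$.

Let $b=12800$ and
$$\mu_x=a_x+b\,r_x^{-2}\sum_yw_{xy}\|p_x-p_y\|^2.$$
Scale the weights so that $\mu$ is a probability measure, and note that $\sum_x\mu_xr_x^2\le2b\Sigma$. Let $Z_t$ be the stationary reversible Markov chain with jump rates $w_{xy}/\mu_x$, and let $\Delta$ be its generator.

Take $v=e^\Delta u$. For $\lambda\ge0$ we have $(1-e^{-\lambda})^2+\lambda e^{-2\lambda}\le2(1-e^{-\lambda})$. By the spectral theorem, the left side of (7) is therefore at most
$$2\langle u,(1-e^\Delta)u\rangle_\mu=\mathbb E\|u_{Z_1}-u_{Z_0}\|^2.$$

**Step 2: a bound along each path.** The kernel
$$\frac{2r_xr_y}{r_x^2+r_y^2+\|p_x-p_y\|^2}=2\int_0^\infty r_xe^{-tr_x^2}\,r_ye^{-tr_y^2}\,e^{-t\|p_x-p_y\|^2}\,dt$$
is positive semidefinite, so it is the Gram matrix of unit vectors $\Pi_x$. With $s=\|p_x-p_y\|$,
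$$\|\Pi_x-\Pi_y\|^2=2\,\frac{(r_x-r_y)^2+s^2}{r_x^2+r_y^2+s^2}\le\frac{4s^2}{r_x^2}.\tag{8}$$
If $s>r_x/4$, then $r_y<5s$, and so $\|\Pi_x-\Pi_y\|>1/5$.

Let $J$ be the largest $k$ for which there are non-jump times $0\le t_0<\dots<t_k\le1$ such that all successive increments of $\Pi_{Z_t}$ have norm greater than $1/5$.

Put $x_0=Z_0$, and let $x_{i+1}$ be the first vertex visited after $x_i$ whose label $p$ is more than $r_{x_i}/4$ from $p_{x_i}$. At most $J$ such steps occur by time $1$. By (a), the path from $x_i$ to $x_{i+1}$ stays within $\frac9{16}r_{x_i}$ of $p_{x_i}$. In particular, $r_{x_{i+1}}\le2r_{x_i}$. Applying (b) to each piece, including the last incomplete one, gives
$$\|u_{Z_1}-u_{Z_0}\|\le2^{J+1}\beta\,r_{Z_0}.$$
The reversed path gives the same bound with $r_{Z_1}$. Hence
$$\|u_{Z_1}-u_{Z_0}\|^2\le4\beta^2\,4^J\,r_{Z_0}r_{Z_1}.\tag{9}$$

**Step 3: counting the steps.** Consider the martingale
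$$\mathcal M_t=\Pi_{Z_t}-\Pi_{Z_0}-\int_0^t(\Delta\Pi)_{Z_s}\,ds,$$
and let $\hat{\mathcal M}$ be the corresponding martingale of the chain reversed on $[0,1]$. For non-jump times $s<t$, the integrals cancel in the identity
$$2(\Pi_{Z_t}-\Pi_{Z_s})=(\mathcal M_t-\mathcal M_s)-(\hat{\mathcal M}_{1-s}-\hat{\mathcal M}_{1-t}).$$

Let $\sigma_0=0$, and let $\sigma_{k+1}$ be the first time after $\sigma_k$ at which $\|\mathcal M_t-\mathcal M_{\sigma_k}\|\ge1/10$. Put $I=\max\{k:\sigma_k\le1\}$, and define $\hat I$ in the same way from $\hat{\mathcal M}$. If $\|\mathcal M_t-\mathcal M_s\|>1/5$, then $(s,t]$ contains some $\sigma_k$. The identity above therefore gives $J\le I+\hat I$.

By (8) and the choice of $\mu$, we have $\mu_x^{-1}\sum_yw_{xy}\|\Pi_x-\Pi_y\|^2\le4/b$ for every $x$. So $\mathbb E_x\|\mathcal M_1\|^2\le4/b$ from every starting state. Doob's inequality gives $\mathbb P_x(\sigma_1\le1)\le400/b=1/32$. By the strong Markov property, $\mathbb P_x(I\ge k)\le32^{-k}$, and hence $\mathbb E_x16^I\le2$.

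Combining (9) with the Cauchy–Schwarz inequality and reversibility, we obtain
$$\mathbb E\|u_{Z_1}-u_{Z_0}\|^2\le4\beta^2\,\mathbb E\big[16^Ir_{Z_0}^2\big]\le8\beta^2\sum_x\mu_xr_x^2\le16b\,\beta^2\Sigma.$$
This proves (7). ∎

### 5.2 Proof of Theorem 10

**The general bound.** Let $f:A\to V/G$ be $1$-Lipschitz, with $A$ closed. Let $a(p)\in A$ be a point nearest to $p$, and put $r(p)=\|p-a(p)\|$.

Form the graph whose vertices are the pairs $(p,x)$ with $p\notin A$ and $x\in f(a(p))$. Give such a vertex the labels $p$, $r(p)$ and $u=x$. Join $(p,x)$ to $(q,y)$ if
$$0<\|p-q\|\le\tfrac14\min(r(p),r(q))\qquad\text{and}\qquad\|x-y\|=d_G([x],[y]).$$

To verify (b), take a path $(q_i,y_i)$ starting at $(p,x)$, with $\|q_i-p\|\le r=r(p)$ for all $i$. Then $\|a(q_i)-a(p)\|\le4r$. So there are $g_i\in G$, with $g_0=1$, such that $\|y_i-g_ix\|\le4r$. Since edges realize the quotient distance, $\|y_i-y_{i+1}\|\le8r$. Thus each $g_i^{-1}g_{i+1}$ moves $x$ by at most $16r$. The definition of $\kappa$ gives
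$$\|y_i-x\|\le4r+16\kappa r\le20\kappa r.$$

Apply Lemma 12 with $\beta=20\kappa$. The graph is $G$-invariant, so the average $|G|^{-1}\sum_gg^{-1}v_{(p,gx)}$ satisfies the same estimates as $v$. We may therefore assume that $v$ is equivariant. Define $F(p)=[v_{(p,x)}]$ outside $A$, and $F=f$ on $A$.

If $0<\|p-q\|\le\frac14\min(r(p),r(q))$, some edge lies over $p$ and $q$, so $d_G(F(p),F(q))\le C_0\beta\|p-q\|$. For all other distinct $p$ and $q$, we have $r(p)+r(q)\le9\|p-q\|$. Comparing with $f(a(p))$ and $f(a(q))$ then gives
$$d_G(F(p),F(q))\le(C_0\beta+1)\big(r(p)+r(q)\big)+\|p-q\|\le(9C_0\beta+10)\|p-q\|.$$
Hence $K(V/G)\le C\kappa$.

**Part 1.** Every element of a subgroup is a product of fewer than $|G|$ of its generators, and $\|gx-x\|$ is subadditive in $g$. Thus $\kappa\le|G|$.

For the rotation group of order $q\ge2$, apply Lemma 9 with $\hat G$ the dihedral group and $\mathcal C$ a sector of angle $\pi/q$. Here $\tau=\sin(\pi/(2q))$, so $K\ge\cot(\pi/(2q))/\sqrt8$.

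**Part 2.** If a permutation moves $X$ by at most $\delta$, it moves each column by at most $\delta$. Two indices in one orbit of the generated subgroup are joined by at most $n-1$ applications of generators. So every element of that subgroup moves each column by at most $(n-1)\delta$, and $\kappa\le n^{3/2}$.

For the alternating group with $n\ge3$, use (2) to restrict to a single row with sum zero. Apply Lemma 9 with $\hat G=S_n$ and $\mathcal C$ the cone of sorted vectors. Consecutive entries of $a\in\mathcal C$ differ by at least $\sqrt2\,\delta(a)$, so
$$\|a\|^2=\frac1n\sum_{i<j}(a_j-a_i)^2\ge\frac{n^3-n}{6}\,\delta(a)^2.$$
Therefore $K\ge\sqrt{(n^3-n-6)/48}$. ∎
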